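# Bayesian Optimization for Categorical and Category-Specific Continuous Inputs: The Cost of Categories Is Additive

Claude

*Autonomous unpublished manuscript*

## Abstract

In many optimization problems, one of $C$ categories must be chosen together with continuous inputs that are specific to that category. Nguyen et al. (2020) proposed Bandit-BO, a Thompson sampling method for such problems. They bounded its Bayesian regret after $T$ evaluations by $O(\sqrt{CT^{1+\alpha}\log T})$, where $T^\alpha$ bounds the information gain, with a further factor for batches of size $B$. We show that, when the prior variances are bounded below, categories and batches cost only an additive $O((C+B)\sqrt{\log(eC)})$. For squared exponential kernels and Matérn kernels of every smoothness, the total regret is $O(\sqrt T+(C+B)\sqrt{\log(eC)})$. We also prove lower bounds. When the categories share a smooth kernel, these determine both the regret of Bandit-BO and the optimal Bayesian regret, up to constants, for all $C$, $T$ and $B$ at once.

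## 1 Introduction

Bayesian optimization (BO) searches for the maximum of a costly function by fitting a Gaussian process (GP) to past evaluations and using the fit to choose the next one. Often the first decision is categorical and determines which continuous inputs exist. In automated machine learning, for example, one selects a model and then tunes the hyper-parameters of that model.

For such problems, Nguyen et al. (2020) introduced Bandit-BO. It keeps an independent GP for each category and selects both inputs by Thompson sampling (TS). Their main theorem states that, if every category has information gain $O(T^\alpha)$, then

$$\mathrm{BayesRegret}(T)=O\big(\sqrt{CT^{1+\alpha}\log T}\big).\tag{1}$$

Their batch bound has an extra factor $\psi_B$. Other analyses of mixed inputs also have a leading term that grows with the number of categories (Ru et al. 2020; Wan et al. 2021).

The factor $\sqrt C$ arises from allowing the budget to be spread evenly over the categories. Under a GP prior, however, few categories come close to the optimum, and TS soon abandons the others. In this work we make that observation precise, with no change to the algorithm. Throughout,

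$$u=\sqrt{\log(eC)}.$$

There are three contributions:

- For general kernels with variance bounded below, the regret is $O(\sqrt{T^{1+\alpha}\log T}+(C+B)u)$. Both $\sqrt C$ and $\psi_B$ leave the leading term.
- For squared exponential (SE) and Matérn kernels, the regret is $O(\sqrt T+(C+B)u)$. Dimensions and smoothness may differ between categories.
- For a common smooth kernel, the optimal regret over all policies has order $\sqrt T+Bu+\frac Tu\log(1+Cu^2/T)$. Bandit-BO attains it when $T\ge Cu^2$. Restricted to a suitable subset of the categories, it attains it for every $T$.

## 2 Related Background

### 2.1 Bayesian Optimization

For a single GP, the classical regret bound is $O(\sqrt{T\gamma_T\log T})$, where $\gamma_T$ is the maximum information gain (Srinivas et al. 2012; Russo and Van Roy 2014). Scarlett (2018) proved an $\Omega(\sqrt T)$ lower bound in one dimension by translating the objective, a device we reuse.

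Iwazaki (2025) and Takeno and Iwazaki (2026a) exploited the concentration of queries near the maximizer. They obtained high-probability $\tilde O(\sqrt T)$ bounds for GP-UCB and TS, covering SE kernels and Matérn kernels with smoothness $\nu>2$.

The best bounds in expectation that we know of are due to Zheng (2026). For a UCB variant, they are $O(\sqrt T\log\log T)$ for SE kernels and $O(\sqrt{T\log T}\log\log T)$ for $\nu>2$. Zheng bounds the expected number of near-optimal grid cells, and Ota (2026) bounds the diameter of the near-optimal set. We also count cells, using a different argument that covers every $\nu>0$ and controls the dependence on $C$.

In finite-armed bandits, it is classical that a prior makes small gaps rare (Lai 1987). Bayati et al. (2020) showed that subsampling is needed when arms are numerous. Our treatment of short horizons adapts their subsampling and their idea of ordering arms by first use.

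### 2.2 Batch Bayesian Optimization

Standard batch bounds contain a factor that depends on $B$, unless an initial exploration phase is added (Desautels et al. 2014; Kandasamy et al. 2018). In the frequentist setting, Takeno and Iwazaki (2026b) obtained an additive cost for TS with inflated variance. It is $O(B\log^{d+1}B)$ for SE kernels and $\tilde O(B^{1+d/(2\nu)})$ for Matérn kernels. We handle pending evaluations by comparing the query with the true maximizer, in the spirit of Nava et al. (2022).

## 3 The Method and Its Regret

### 3.1 Problem Definition

The search space is
$$\mathcal A=\{(c,x):1\le c\le C,\ x\in[0,1]^{d_c}\},\qquad 1\le d_c\le d.$$
The objective is $f(c,x)=f_c(x)$, where the $f_c\sim\mathrm{GP}(0,k_c)$ are independent and continuous. Evaluating $A_t\in\mathcal A$ returns $y_t=f(A_t)+\epsilon_t$, with independent noise $\epsilon_t\sim\mathcal N(0,\lambda)$ and $\lambda>0$.

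Let $A^*$ maximize $f$, with all ties broken by one fixed measurable rule. Put $f^*=f(A^*)$ and $\Delta(a)=f^*-f(a)$. We study

$$R=\mathrm{BayesRegret}(T)=\mathbb E\sum_{t=1}^T\Delta(A_t).$$

Write $\mu_t$, $\Sigma_t$ and $\sigma_t$ for the posterior mean, covariance and standard deviation after $t$ evaluations. The last two depend only on $A_1,\dots,A_t$. Let $\gamma_T$ be the largest value of $\frac12\log\det(I+\lambda^{-1}\mathbf K)$ over kernel matrices $\mathbf K$ of $T$ points from a *single* category.

### 3.2 Sequential and Batch Settings

With batch size $1\le B\le T$, the query $A_t$ may depend on the first $\tau(t)=B\lfloor(t-1)/B\rfloor$ observations. The sequential setting is $B=1$. Bandit-BO draws a fresh function $g_t$ from the posterior given these observations and takes $A_t=\arg\max_{\mathcal A}g_t$.

### 3.3 Convergence Analysis

**Assumption 1.** There are $\Lambda\ge3$ and $s\in(0,1]$ such that, for all $c,x,x'$,
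$$\Lambda^{-1}\le k_c(x,x)\le1,\qquad \mathbb E(f_c(x)-f_c(x'))^2\le\Lambda|x-x'|^{2s}.$$

The increment condition is weaker than the derivative condition of Nguyen et al. The lower bound on the variance is an addition.

**Assumption 2.** Each kernel has the form $k_c(x,x')=\int e^{i\omega\cdot(x-x')}\hat k_c(\omega)\,d\omega$, with
$$\hat k_c(\omega)\le\Lambda(1+|\omega|)^{-2\nu_c-d_c}$$
for some $\nu_c\in[\Lambda^{-1},\Lambda]$. Moreover, each category is of one of two types:

- **(M)** $\hat k_c(\omega)\ge\Lambda^{-1}(1+|\omega|)^{-2\nu_c-d_c}$ for all $\omega$;
- **(S)** $\nu_c=3$, and $\hat k_c(\omega)\ge\Lambda^{-1}$ for $|\omega|\le1$.

Matérn kernels are of type (M) and SE kernels are of type (S). Both assumptions hold for any mixture of them with variances at most 1 and parameters in fixed compact subsets of $(0,\infty)$.

The letter $K$ denotes a positive constant that may change between occurrences. It depends only on $d,\Lambda,s,\lambda$, and **never on $C$, $T$ or $B$**. All proofs are in the supplementary material.

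#### Upper bounds

Let $S_\varepsilon=\{a:\Delta(a)\le\varepsilon\}$, and let $C_\varepsilon$ be the number of categories that meet $S_\varepsilon$.

**Lemma 1 (Contending categories).** Under Assumption 1, there is a constant $\kappa\in(0,1]$ such that $\mathbb EC_{1/u}\le K$ and $\mathbb EC_{\kappa u}\le KC^{1/4}$.

Let $\mathcal P(\delta)$ divide each category into closed cubes of side $1/\lceil\delta^{-1/\nu_c}\rceil$. Let $N(\varepsilon,\delta)$ count the cubes of $\mathcal P(\delta)$ that meet $S_\varepsilon$, and put $p=d\Lambda$.

**Lemma 2 (Contending cubes).** Under Assumptions 1 and 2, for $0<\delta\le\varepsilon\le\kappa u$,
$$\mathbb EN(\varepsilon,\delta)\le K(\varepsilon/\delta)^p(1+\varepsilon\sqrt C).$$

Next we compare the expected numbers of uncertain and of poor evaluations made by Bandit-BO:
$$V(\theta)=\sum_{t\le T}\mathbb P(\sigma_{t-1}(A_t)>\theta),\qquad G(\varepsilon)=\sum_{t\le T}\mathbb P(\Delta(A_t)>\varepsilon).$$

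**Lemma 3 (Uncertain evaluations).** Under Assumptions 1 and 2, for $0<\theta\le\varepsilon\le\kappa u$,
$$V(\theta)\le2G(\varepsilon)+K\,\frac{\log(e+T\theta^2)}{\theta^2}\,(\varepsilon/\theta)^p(1+\varepsilon\sqrt C).$$

The logarithm is bounded at the critical scale $\theta=T^{-1/2}$. This is why Theorem 5 has no factor $\log T$.

**Theorem 4 (General kernels).** Under Assumption 1, Bandit-BO satisfies
$$\mathrm{BayesRegret}(T)\le K\Big(\sqrt{T\gamma_T\log(eT)}+\min\{T,C+B\}\,u\Big).$$

**Theorem 5 (Matérn and SE kernels).** Under Assumptions 1 and 2, Bandit-BO satisfies
$$\mathrm{BayesRegret}(T)\le K\Big(\sqrt T+\min\{T,C+B\}\,u\Big).$$

#### Lower bounds

In the next two results, all categories share one kernel satisfying Assumptions 1 and 2, and constants may depend on that kernel. We call it *smooth* if its sample paths are twice continuously differentiable. This includes SE kernels and Matérn kernels with $\nu>2$. Define
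$$\Psi=\frac Tu\log\Big(1+\frac{Cu^2}T\Big).$$

**Theorem 6 (Lower bounds).**

(a) Every policy has $R\ge(Bu+\Psi)/K$.

(b) Bandit-BO has $R\ge\min\{T,C\}\,u/K$.

(c) If the kernel is smooth, every policy has $R\ge\sqrt T/K$.

**Corollary 7 (Exact orders).** For a smooth kernel, the regret of Bandit-BO is $\Theta(\sqrt T+\min\{T,C+B\}u)$, and
$$\inf_{\text{policies}}\mathrm{BayesRegret}(T)=\Theta\Big(\sqrt T+Bu+\frac Tu\log\Big(1+\frac{Cu^2}T\Big)\Big).$$
The optimal order is attained by running Bandit-BO on any $\min\{C,\lceil T/u^2\rceil\}$ of the categories.

**Efficiency of selecting the category.** The leading term of Theorem 4 is the classical bound for one category, which (1) exceeds by a factor $\sqrt C$. When $T\ge Cu^2$, we have $\Psi=\Theta(Cu)$, so no policy can improve the additive term $(C+B)u$. For shorter horizons, Bandit-BO tries too many categories. At $T=C$ and $B=1$, it is suboptimal by a factor of order $\log C/\log\log C$.

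## 4 Discussion

As in Nguyen et al., the GPs are independent and known, and sampling and maximization are exact. The results are theoretical, and the constants may be large in high dimension.

Theorem 6(c) is proved only for smooth kernels. For Matérn kernels with $\nu\le2$, our bounds still give the orders in Corollary 7 when $T\le C^2u^2$, because then $\sqrt T\le K(u+\Psi)$. We do not claim a $\sqrt T$ lower bound for these kernels beyond that range.

## 5 Conclusion

We have shown that categories and batches add $O((C+B)\sqrt{\log(eC)})$ to the regret bound of Bandit-BO, and that the remaining term is $O(\sqrt T)$ for Matérn and SE kernels. For a common smooth kernel, the method is order-optimal once $T\ge C\log(eC)$. Subsampling the categories makes it order-optimal at every horizon.

# Supplementary Material

## A Theoretical Analysis

### A.1 Preliminaries

We use three standard facts (Adler and Taylor 2007; Bogachev 1998). In the first two, $X$ is a centered continuous GP on a cube, with variances at most 1.

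- **Dudley.** On the unit cube, if $\mathbb E(X(x)-X(x'))^2\le|x-x'|^{2s}$, then $\mathbb E\sup|X|\le K(d,s)$.
- **Borell–TIS.** $\mathbb P(\sup|X|>\mathbb E\sup|X|+y)\le e^{-y^2/2}$ for $y\ge0$.
- **Cameron–Martin.** For $b$ in the reproducing kernel Hilbert space (RKHS) of $f$, there is $\xi_b\sim\mathcal N(0,\|b\|^2)$ such that $\mathbb P(f\in E\pm b)=\mathbb E[1_E(f)e^{\mp\xi_b-\|b\|^2/2}]$ for all Borel sets $E$.

The first two facts and a union bound give $\mathbb E\|f\|_\infty\le Ku$, so each evaluation has expected regret at most $Ku$. In Theorems 4 and 5, we may therefore assume $T\ge C+B$.

For $T\ge C$ and fixed $r\ge1$,
$$\sqrt C\log^r(eT)+Cu\big(\log(eT)/u^2\big)^r\le K_r(Cu+\sqrt T).\tag{2}$$
Indeed, if $T\le C^4$, then $\log(eT)\le4u^2$ and the left side is at most $K_rCu$. Otherwise $C\le T^{1/4}$, and it is at most $K_r\sqrt T$.

Let $\mathcal F_t$ be generated by $A_1,\dots,A_{t-1}$ and $y_1,\dots,y_{\tau(t)}$. Pending queries depend only on the observed data and independent randomness. Hence, given $\mathcal F_t$, the functions $f$ and $g_t$ are i.i.d., and so are $A^*$ and $A_t$.

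Put $Z_t=g_t-\mu_{\tau(t)}$. Given $\mathcal F_t$ and $f$, this is a centered GP with covariance $\Sigma_{\tau(t)}$. Since $\mathbb Ef^*=\mathbb Eg_t(A_t)$ and $\mathbb Ef(A_t)=\mathbb E\mu_{\tau(t)}(A_t)$,
$$\mathbb E\Delta(A_t)=\mathbb EZ_t(A_t).\tag{3}$$

For every nondecreasing $\phi\ge0$,
$$\sum_{t=B+1}^T\mathbb E\phi(\sigma_{\tau(t)}(A_t))\le\sum_{t=1}^T\mathbb E\phi(\sigma_{t-1}(A_t)).\tag{4}$$
To see this, replace $A_t$ by $A^*$ on both sides and use $\sigma_{\tau(t)}\le\sigma_{t-B}$.

**Lemma A (Shifts).** Let $E_1,\dots,E_n$ be Borel sets of functions, and let $b_1,\dots,b_n$ have RKHS norm at most $\rho$. Put $P_0=\sum_i\mathbb P(f\in E_i)$ and $P_\pm=\sum_i\mathbb P(f\in E_i\pm b_i)$. Then
$$\text{(i) }P_0^2\le e^{\rho^2}P_+P_-,\qquad\text{(ii) }P_0\le1+P_+e^{\rho\sqrt{2\log n}+\rho^2/2}.$$

*Proof.* For (i), write $1=e^{-\xi_{b_i}/2}e^{\xi_{b_i}/2}$ and apply Cauchy–Schwarz to $\sum_i\mathbb E1_{E_i}(f)$. Then use Cameron–Martin.

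For (ii), the event $\xi_{b_i}>\rho\sqrt{2\log n}$ has probability at most $1/n$. Outside it, $1\le e^{\rho\sqrt{2\log n}-\xi_{b_i}}$. Use Cameron–Martin and sum over $i$. ∎

From now on, $x_Q$ denotes the center of a cube $Q$.

**Lemma B (Local structure).** Suppose Assumption 1 holds. Fix finitely many evaluation points with noisy values $y$, and let $Z=f-\mathbb E[f\mid y]$ have standard deviation $\sigma$. Let $Q$ be a cube of side $h$ in category $c$, and let $\delta\ge h^s$. Under Assumption 2, $\delta\ge h^{\nu_c}$ is enough.

Then $Z=Z'+Z''$ on $Q$, where the Gaussian variables $Z'(a)$ span a space of dimension at most $K$, and $\|Z''(a)\|_{L^2}\le K_0\delta$ for a constant $K_0\ge1$. Moreover, $Y_Q=\sup_Q|Z|/(\sigma+\delta)$ satisfies
$$\mathbb P(Y_Q>K+z)\le e^{-z^2/2}\qquad(z\ge0).$$

*Proof.* We first write $f=f'+f''$ on $Q$, with $f'$ of bounded dimension and $\mathbb E\sup_Q|f''|\le K\delta$. If $\delta\ge h^s$, take $f'=f_c(x_Q)$ and apply Dudley's bound after rescaling $Q$.

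Under Assumption 2, write $f_c(x)=\int e^{i\omega\cdot x}\hat k_c^{1/2}\,dW$, using one Hermitian white noise $W$ for all cubes of the category. Put $x=x_Q+v$ and $r=\lceil\Lambda\rceil+1$. Define $f'$ by replacing $e^{i\omega\cdot v}$ with its Taylor polynomial of degree $r-1$ when $|\omega|\le1/h$, and with zero otherwise. Then $f'$ is a random polynomial of degree below $r$.

With $s'=1/(2\Lambda)$, the replacement error $e_v(\omega)$ satisfies
$$|e_v(\omega)|+\frac{|e_v(\omega)-e_{v'}(\omega)|}{(|v-v'|/h)^{s'}}\le K\min\{(h|\omega|)^r,(h|\omega|)^{s'}\}.$$
At low frequencies this is Taylor's theorem. At high frequencies it follows from $|e^{ia}-e^{ib}|\le2|a-b|^{s'}$.

Since $2s'\le\nu_c\le r-1$, the square of the right side integrates against $\Lambda|\omega|^{-2\nu_c-d_c}$ to at most $Kh^{2\nu_c}$. Dudley's bound gives $\mathbb E\sup_Q|f''|\le K\delta$.

Subtract conditional expectations given $y$ from $f'$ and $f''$ to obtain $Z'$ and $Z''$. This does not increase the dimension and at most doubles the expected supremum. The $L^2$ bound follows because $Z''(a)$ is Gaussian.

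Finally, write $Z'(a)=\langle w(a),\xi\rangle$, with $\xi$ standard normal in dimension at most $K$. Then $|w(a)|\le\sigma(a)+K_0\delta$, so $\mathbb EY_Q\le K$. Borell–TIS completes the proof. ∎

**Lemma C (A crude count).** Under Assumption 1, put $q=2+d/s$. For any query sequence and any $\theta>0$, each category receives at most $K\theta^{-q}$ queries with $\sigma_{t-1}(A_t)>\theta$.

*Proof.* There are none if $\theta\ge1$. Otherwise, cover the category by $K\theta^{-d/s}$ cubes on which increments have variance at most $\theta^2/2$. Averaging $n$ observations in a cube predicts any value in it with mean squared error at most $\theta^2/2+\lambda/n$. Thus $\sigma\le\theta$ on that cube once $n\ge2\lambda/\theta^2$. ∎

### A.2 Proof of Lemma 1 (Contending Categories)

By Assumption 1, each category can be divided into at most $K$ cubes $Q$ on which $k_c(x_Q,\cdot)\ge1/(2\Lambda)$. Let $E_Q$ be the set of functions for which $Q$ meets $S_\varepsilon$. Let $b_Q=4\Lambda\varepsilon\,k_c(x_Q,\cdot)$ on category $c$, and zero elsewhere. Its norm is at most $4\Lambda\varepsilon$.

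If $f\in E_Q$, then $f+b_Q$ is at least $f^*+\varepsilon$ somewhere on $Q$, and at most $f^*$ in all other categories. So $c$ is its unique best category. It follows that $P_+\le K$.

Lemma A(ii), with $n\le KC$, gives
$$\mathbb EC_\varepsilon\le P_0\le Ke^{K\varepsilon u}\qquad(\varepsilon\le u).$$
Take $\varepsilon=1/u$, and then $\varepsilon=\kappa u$ with $\kappa$ small enough. ∎

### A.3 Proof of Lemma 2 (Contending Cubes)

For $\delta\le\varepsilon$, a cube of $\mathcal P(\varepsilon)$ meets at most $K(\varepsilon/\delta)^p$ cubes of $\mathcal P(\delta)$. It therefore suffices to bound $n(\varepsilon)=\mathbb EN(\varepsilon,\varepsilon)$.

Split $n=n_M+n_S$ by category type, and first let $\varepsilon\le1$. A cube $Q\in\mathcal P(\varepsilon)$ then has side $h$ with $2^{-\nu_c}\varepsilon\le h^{\nu_c}\le\varepsilon$. Define $E_Q$ as in A.2. Every shift $b_Q$ below vanishes outside the category of $Q$.

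**Type (M).** Fix a smooth $\psi$ with $0\le\psi\le1$, equal to 1 on the centered unit cube and supported in its triple. Let $b_Q(x)=2\varepsilon\psi((x-x_Q)/h)$. The Fourier formula for the RKHS norm gives
$$\|b_Q\|^2\le K\int|\hat b_Q(\omega)|^2(1+|\omega|)^{2\nu_c+d_c}\,d\omega\le K\varepsilon^2h^{-2\nu_c}\le K.$$

Let $f\in E_Q$. All maximizers of $f+b_Q$ lie in the tripled cube $3Q$. Each point belongs to at most $4^d$ tripled cubes, so $P_+\le4^d$.

Also, $Q$ contains a $3\varepsilon$-optimal point of $f-b_Q$, so $P_-\le Kn_M(3\varepsilon)$. Lemma A(i) yields
$$n_M(\varepsilon)^2\le K\,n_M(3\varepsilon).$$
For arguments at least 1, we have $n_M\le C$. Iterating $j=\lceil\log_3(1/\varepsilon)\rceil$ times gives
$$n_M(\varepsilon)\le KC^{2^{-j}}\le KC^{\sqrt\varepsilon}.$$

**Type (S).** Throughout the unit cube,
$$|x-x'|^2/K\le k_c(x,x)-k_c(x,x')\le K|x-x'|^2.$$
The upper bound uses the second spectral moment. The lower bound follows by integrating $1-\cos(\omega\cdot(x-x'))$ over $|\omega|\le d^{-1/2}$.

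Take $b_Q=h\,k_c(x_Q,\cdot)$, which has norm at most $h$, and recall that $\varepsilon\le8h^3$. Choose a large constant $K'$, and let $\varepsilon\le\varepsilon_*$ for a small constant $\varepsilon_*\le1/64$. Then $\min_Qb_Q$ exceeds, by more than $\varepsilon$, every value of $b_Q$ in another category or at distance greater than $K'h$ from $x_Q$.

Hence, for $f\in E_Q$, all maximizers of $f+b_Q$ are within $K'h$ of $x_Q$, and $P_+\le K$. Lemma A(ii) gives
$$n_S(\varepsilon)\le K\exp\big(h\sqrt{2\log(Ch^{-d})}\big)\le KC^h\le KC^{\varepsilon^{1/3}}.$$

**Combining the types.** We have $n(\varepsilon)\le KC^{\varepsilon^{1/3}}$ for $\varepsilon\le\varepsilon_*$. For $\varepsilon_*<\varepsilon\le\kappa u$, we have $n(\varepsilon)\le K\mathbb EC_{\kappa u}$. By Lemma 1, $n(\varepsilon)\le KC^{1/4}$ for all $\varepsilon\le\kappa u$. This is at most $K\varepsilon\sqrt C$ when $\varepsilon\ge C^{-1/4}$.

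When $\varepsilon<C^{-1/4}$, either $C<\varepsilon_*^{-4}$, or $\varepsilon\le\varepsilon_*$ and $n(\varepsilon)\le KC^{C^{-1/12}}$. In both cases $n(\varepsilon)\le K$. ∎

### A.4 Proof of Lemma 3 (Uncertain Evaluations)

Put $\delta=\theta/(2K_0)$ and $N=N(\varepsilon,\delta)$. Let $\pi_t$ be the law of $A^*$ given $\mathcal F_t$, and let $U_t=\{a:\sigma_{t-1}(a)>\theta\}$. Define
$$I_t=\iint_{U_t\times U_t}\frac{\Sigma_{t-1}(a,a')^2}{\sigma_{t-1}^2(a)\,\sigma_{t-1}^2(a')}\,d\pi_t\,d\pi_t,\qquad v_t=\mathbb P(A_t\in U_t\cap S_\varepsilon).$$

**Step 1: near-optimal uncertain points are correlated.** Fix the history and $f$. On an auxiliary probability space, apply Lemma B to the points $A_1,\dots,A_{t-1}$ and to each of the $N$ cubes meeting $S_\varepsilon$. This gives a subspace of $L^2$, of dimension at most $KN$, that lies within $1/2$ of every unit vector
$$e(a)=Z(a)/\sigma_{t-1}(a),\qquad a\in U_t\cap S_\varepsilon.$$

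Let $\Pi$ be the orthogonal projection onto this subspace, and let $\Gamma=\int_{U_t\cap S_\varepsilon}e(a)\otimes e(a)\,d\pi_t$. As in the trace argument of Russo and Van Roy (2016),
$$\tfrac34\pi_t(U_t\cap S_\varepsilon)\le\operatorname{tr}(\Pi\Gamma)\le\|\Pi\|_{\rm HS}\|\Gamma\|_{\rm HS}\le\sqrt{KNI_t}.$$
Since $A_t$ is independent of $f$ given $\mathcal F_t$, we have $v_t=\mathbb E\pi_t(U_t\cap S_\varepsilon)$. Cauchy–Schwarz gives
$$v_t^2\le K\,\mathbb EN\;\mathbb EI_t.\tag{5}$$

**Step 2: correlation raises the precision at $A^*$.** Let
$$L_i=1\{A^*\in U_i\}\,\Sigma_{i-1}(A^*,A_i)^2/\sigma_{i-1}^4(A^*).$$
Then $\mathbb E[L_i\mid\mathcal F_i]$ is at least the integral defining $I_i$ with the extra weight $\sigma_{i-1}^2(a')/\sigma_{i-1}^2(a)$. Symmetrizing in $a,a'$ and using $x+1/x\ge2$ shows that $\mathbb EL_i\ge\mathbb EI_i$.

The variance update
$$\sigma_i^2(a)=\sigma_{i-1}^2(a)-\frac{\Sigma_{i-1}(a,A_i)^2}{\lambda+\sigma_{i-1}^2(A_i)}$$
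implies $L_i\le(1+\lambda)\big(\sigma_i^{-2}(A^*)-\sigma_{i-1}^{-2}(A^*)\big)$.

The sets $U_i$ decrease. So the indices $i\in[t,T]$ with $A^*\in U_i$ form an interval $[t,\ell]$, which is empty unless $A^*\in U_t$. The terms with $i<\ell$ telescope to at most $(1+\lambda)\theta^{-2}$. Also $L_\ell\le\sigma_{\ell-1}^2(A_\ell)/\sigma_{\ell-1}^2(A^*)\le\theta^{-2}$. Therefore
$$\sum_{i=t}^T\mathbb EI_i\le(2+\lambda)\theta^{-2}\,\mathbb P(A^*\in U_t).\tag{6}$$

**Step 3: summation.** We have $\sum_t\mathbb P(A^*\in U_t)=V(\theta)$. Combining (5) with (6) and summing over $t$ gives
$$\sum_{i\le T}i\,v_i^2\le D\,V(\theta),\qquad D=K\theta^{-2}\mathbb EN.$$
Bound $v_i$ by 1 for $i\le\theta^{-2}$, and apply Cauchy–Schwarz to the other terms:
$$\sum_iv_i\le\theta^{-2}+\sqrt{2DV(\theta)\log(e+T\theta^2)}\le\theta^{-2}+\tfrac12V(\theta)+D\log(e+T\theta^2).$$
Finally, $V(\theta)\le G(\varepsilon)+\sum_iv_i$. Rearrange and apply Lemma 2. ∎

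### A.5 Proof of Theorem 4 (General Kernels)

Cover $\mathcal A$ by at most $KCT^{d/s}$ cubes of side at most $T^{-1/s}$, and apply Lemma B with $\delta=1/T$. Since $C\le T$, a union bound shows that $Y=\sup|Z_t|/(\sigma_{\tau(t)}+1/T)$ satisfies $\mathbb E(Y-\beta)_+\le1/T$ for some $\beta=K\sqrt{\log(eT)}$.

The first batch costs at most $KBu$. By (3) and (4),
$$R\le KBu+K\beta+\beta\,\mathbb E\sum_t\sigma_{t-1}(A_t).$$
Doubling this inequality and subtracting $R$ gives
$$R\le KBu+K\beta+\mathbb E\sum_t\big(2\beta\sigma_{t-1}(A_t)-\Delta(A_t)\big).$$
Each summand is at most $2\beta$. We split the evaluations into three groups.

1. **$\Delta(A_t)\le1/u$.** These lie in $C_{1/u}$ categories. Within one category, $\sum\sigma_{t-1}^2(A_t)\le2\gamma_T/\log(1+1/\lambda)$ (Srinivas et al. 2012). By Cauchy–Schwarz and Lemma 1, the group contributes at most $K\beta\sqrt{T\gamma_T}$.

2. **$1/u<\Delta(A_t)\le\kappa u$.** A positive summand requires $\sigma_{t-1}(A_t)>1/(2\beta u)$. Lemmas C and 1 bound the contribution by $K\beta(\beta u)^qC^{1/4}$.

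3. **The rest.** A positive summand requires $\sigma_{t-1}(A_t)>\kappa u/(2\beta)$. Lemma C bounds the contribution by $KCu(\beta/u)^{q+1}$.

By (2), the last two groups contribute at most $K(Cu+\sqrt T)$. The variance lower bound gives $\gamma_T\ge1/K$, which completes the proof. ∎

### A.6 Proof of Theorem 5 (Matérn and SE Kernels)

Put $\delta=T^{-1/2}$ and $\varepsilon_j=2^j\delta$. For every $j\ge0$,
$$\mathbb EN(\varepsilon_j,\delta)\le K2^{(p+2)j}.\tag{7}$$
If $\varepsilon_j\le\kappa u$, this follows from Lemma 2 and $C\le T$. Otherwise $2^j>\kappa\sqrt T$, while $\mathcal P(\delta)$ has at most $KT^{1+p/2}$ cubes in total.

Fix $t$. For $Q\in\mathcal P(\delta)$, let $Y_Q=\sup_Q|Z_t|/(\sigma_{\tau(t)}+\delta)$. By Lemma B, there is a constant $K_1\ge1$ such that $\beta_j=K_1\sqrt{j+1}$ satisfies
$$\mathbb E[(Y_Q-\beta_j)_+\mid\mathcal F_t,f]\le2^{-(p+4)j}.\tag{8}$$

Set $\theta_j=\varepsilon_j/(24\beta_j)$. Let $J$ be the least $j$ for which both $\Delta(A_t)\le\varepsilon_j$ and $\sigma_{\tau(t)}(A_t)\le\theta_j$. A cube containing $A_t$ meets $S_{\varepsilon_J}$, so
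$$Z_t(A_t)\le\beta_J(\theta_J+\delta)+\sum_{j\ge0}2\varepsilon_j\sum_{Q\cap S_{\varepsilon_j}\ne\emptyset}(Y_Q-\beta_j)_+.$$
By (7) and (8), the double sum has expectation at most $K\delta$. Since $\beta_j\le2^j/24+K$, the first term is at most $\varepsilon_J/12+K\delta$. Moreover,
$$\mathbb E\varepsilon_J=\delta+\sum_j\varepsilon_j\mathbb P(J>j)\le\delta+\sum_j\varepsilon_j\Big[\mathbb P(\Delta(A_t)>\varepsilon_j)+\mathbb P(\sigma_{\tau(t)}(A_t)>\theta_j)\Big].$$
Summing over $t>B$ and using (3) and (4), we obtain
$$R\le KBu+K\sqrt T+\frac1{12}\sum_j\varepsilon_j\big[G(\varepsilon_j)+V(\theta_j)\big].\tag{9}$$

For $\varepsilon_j\le\kappa u$, Lemma 3 gives
$$\varepsilon_jV(\theta_j)\le2\varepsilon_jG(\varepsilon_j)+K(j+1)^{2+p/2}\big(2^{-j}\sqrt T+\sqrt C\big).$$
There are at most $K\log(eT)$ such indices. The last terms therefore sum to at most $K\sqrt T+K\sqrt C\log^{3+p/2}(eT)$.

For $\varepsilon_j>\kappa u$, Lemma C gives $\varepsilon_jV(\theta_j)\le KC\varepsilon_j^{1-q}(j+1)^{q/2}$. The first such index is at most $K\log(eT)$, and $q>2$. These terms therefore sum to at most $KCu(\log(eT)/u^2)^{q/2}$.

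Substituting into (9) and applying (2),
$$R\le K\big(\sqrt T+(C+B)u\big)+\frac14\sum_j\varepsilon_jG(\varepsilon_j).$$
Since $\sum_j\varepsilon_j1\{\Delta>\varepsilon_j\}\le2\Delta$, the last term is at most $R/2$. As $R$ is finite, the theorem follows. ∎

### A.7 Proof of Theorem 6 (Lower Bounds)

Let $\Phi$ be the standard normal distribution function, and put $\bar\Phi=1-\Phi$. Write
$$M_c=\max f_c,\qquad M_{(n)}=\max_{c\le n}M_c,\qquad w(n)=\mathbb EM_{(n)}.$$
Then $w(n)\ge\sqrt{\log(en)}/K$. For $n\ge2$, compare with one point from each category. For $n=1$, use that $f_1$ is centered and not constant.

Ehrhard's inequality states that $\Phi^{-1}(\mathbb P(M_1\le z))$ is concave in $z$. Gaussian isoperimetry shows that it grows at rate at least 1 (Bogachev 1998). Inverting, $M_1$ has the law of $H_0(\xi)$, where $\xi$ is standard normal and $H_0$ is convex, nondecreasing and 1-Lipschitz. Since $H_0$ is unbounded above, its slope is at least $1/K$ at large arguments.

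We claim that there is $K_2\ge2$ such that, for integers $1\le m\le C/K_2$,
$$\mathbb P\Big(M_{(C)}-M_{(m)}\ge\frac{\log(C/m)}{Ku}\Big)\ge\frac34.\tag{10}$$
Represent $M_c=H(X_c)$, with $X_c$ independent standard exponentials and $H(y)=H_0(\bar\Phi^{-1}(e^{-y}))$. By Mills' ratio, the slope of $H$ is at least $1/(K\sqrt y)$ for $y\ge K$.

With probability at least $1-e^{-e}-e^{-2}>3/4$, both $\max_{c\le C}X_c\ge\log C-1$ and $\max_{c\le m}X_c\le\log m+2$. For $K_2$ large, integrating the slope over the upper half of $[\log m+2,\log C-1]$ proves (10).

**Part (a).** The first batch is independent of $f$, so $R\ge Bw(C)\ge Bu/K$.

Say that a category is *opened* when it is first queried. The $f_c$ are i.i.d., so we may assign them to categories in order of opening without changing the law of the regret.

When the $i$-th category is opened, $f_i,\dots,f_C$ still have their prior law. That evaluation has conditional expected regret at least $w(C-i+1)$. If $O$ categories are opened in total, then
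$$R\ge\frac uK\,\mathbb E\min\{O,\lfloor C/2\rfloor\}.\tag{11}$$

Let $x=Cu^2/T$ and $m=\lceil\Psi/(2K_2u)\rceil$. If $m=1$, then $\Psi\le Ku$ and we are done. Otherwise $m\le\Psi/(K_2u)$, and
$$C/m\ge K_2\,x/\log(1+x)\ge K_2\sqrt{1+x}.$$

If $\mathbb P(O\ge m)\ge1/2$, then (11) gives $R\ge mu/K\ge\Psi/K$. If not, the event in (10) and the event $O<m$ occur together with probability at least $1/4$. In that case
$$R\ge T\log(C/m)/(Ku)\ge\Psi/K.$$

**Part (b).** Let $t\le\min\{T,C/K_2\}$. By (10), with probability at least $3/4$, the category of $A^*$ has not been opened before time $t$. Given $\mathcal F_t$, the points $A_t$ and $A^*$ have the same law. So evaluation $t$ opens a category with probability at least $3/4$. Now (11) proves the claim when $C\ge K_2$. Smaller $C$ is covered by (a).

**Part (c).** By (a), we may assume $T\ge u^2$. Put $\varepsilon=T^{-1/2}$. Use the original category labels, rescale to unit variance, and let $d$ be the common dimension. Extend each $f_c$ to a stationary field $F_c$ on $\mathbb R^d$ with covariance $k(x-x')$. Let $\mathcal D=[-1,2]^d$.

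*Choice of a level.* For a centered unit-variance field on $[0,1]^d$ that is Lipschitz in $L^2$, Piterbarg (1996, Theorem 8.1) gives $\mathbb P(M_1>z)\le Kz^d\bar\Phi(z)$ for $z\ge1$. Hence $\mathbb P(M_1>z-1/z)\le K_3z^d\bar\Phi(z)$ for $z\ge2$.

For a large constant $z_0$, choose the least $z\ge z_0$ with $K_3z^d\bar\Phi(z)\le1/(2C)$. Then $z\le Ku$ and $z^d\bar\Phi(z)\ge1/(KC)$.

*A regular peak.* Call $F$ *peaked* if there is $x^\circ\in[1/4,3/4]^d$ with $F(x^\circ)\ge z$ such that, on $\mathcal D$,
$$F(x^\circ)-F(x)\ge z|x-x^\circ|^2/K_4,\qquad\|\nabla^2F(x)\|\le K_4z.\tag{12}$$
We show that this has probability at least $1/(KC)$ for a suitable constant $K_4$.

For $y\in[1/3,2/3]^d$, the residual $F^y=F-F(y)k(\cdot-y)$ is independent of $F(y)$. Its $C^2(\mathcal D)$ norm is at most a constant times that of $F$. So, for a constant $K_5$ independent of $y$, the event
$$\mathcal E_y=\{z\le F(y)\le2z,\ \|F^y\|_{C^2(\mathcal D)}\le K_5\}$$
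has probability at least $\bar\Phi(z)/4$.

On $\mathcal E_y$, the function $F/F(y)$ is within $K_5/z$ of $k(\cdot-y)$ in $C^2(\mathcal D)$. Because $k$ has a spectral density, it has a unique maximum at zero and $\nabla^2k(0)$ is negative definite. For $z_0$ large, $F/F(y)$ is therefore uniformly strongly concave on a fixed ball around $y$, and at most $1-1/K$ on the rest of $\mathcal D$. Its gradient at $y$ has norm at most $K/z$. Thus $F$ is peaked, with $|x^\circ-y|\le K_6/z$.

On a grid of spacing $3K_6/z$, the events $\mathcal E_y$ are disjoint, and there are at least $z^d/K$ of them. Hence $\mathbb P(F\text{ is peaked})\ge1/(KC)$.

*Two nearby objectives.* Let $\mathcal G_c$ be the event that $F_c$ is peaked and $M_{c'}\le z-1/z$ for all $c'\ne c$. By independence and the choice of $z$, $\mathbb P(\mathcal G_c)\ge1/(KC)$.

Obtain $f^{(c)}$ from $f$ by replacing $f_c$ with $F_c(\cdot+\eta e_1)$, where $\eta=\frac14\sqrt{\varepsilon/z}$ and $e_1$ is the first coordinate vector. By stationarity, $f^{(c)}$ has the prior law. On $\mathcal G_c$, both functions have $c$ as their unique best category. Writing $\mathrm{Reg}(f)$ for the policy's expected regret on a fixed $f$, we get
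$$2R\ge\sum_c\mathbb E\Big[1_{\mathcal G_c}\big(\mathrm{Reg}(f)+\mathrm{Reg}(f^{(c)})\big)\Big].\tag{13}$$

Fix an outcome in $\mathcal G_c$, and let $\Delta'$ be the gap function of $f^{(c)}$. For all $a$,
$$\Delta(a)+\Delta'(a)\ge\varepsilon/K_7,\qquad\big(f(a)-f^{(c)}(a)\big)^2\le K\varepsilon(\Delta(a)+\varepsilon).$$
In category $c$, these follow from (12) and the resulting bound $|F_c(x+\eta e_1)-F_c(x)|\le Kz\eta(|x-x^\circ|+\eta)$. Elsewhere the functions agree, and the gaps are at least $1/z\ge\varepsilon/K$.

Suppose $\mathrm{Reg}(f)\le\sqrt T$. The Kullback–Leibler divergence between the two laws of the history is
$$\frac1{2\lambda}\mathbb E_f\sum_t\big(f(A_t)-f^{(c)}(A_t)\big)^2\le K\varepsilon(\sqrt T+T\varepsilon)\le K.$$
The Bretagnolle–Huber inequality states that $P(E)+P'(E^{\mathsf c})\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Lattimore and Szepesvári 2020, Theorem 14.2). Apply it to the event that at least half of the evaluations have $\Delta(A_t)\ge\varepsilon/(2K_7)$. This gives
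$$\mathrm{Reg}(f)+\mathrm{Reg}(f^{(c)})\ge\sqrt T/K.$$
The same bound is immediate if $\mathrm{Reg}(f)>\sqrt T$. Substituting into (13) proves (c). ∎

### A.8 Proof of Corollary 7 (Exact Orders)

Theorems 5 and 6 give everything except the upper bound for the restricted algorithm. We first show that, for $1\le m\le C$,
$$w(C)-w(m)\le K\log(eC/m)/u.\tag{14}$$
If $m\le\sqrt C$, this follows from $w(C)\le Ku$ and $w(m)\ge0$.

Otherwise, since $H_0$ is nondecreasing and 1-Lipschitz, it suffices to prove (14) for maxima of independent standard normals. For these it follows from the expansion (Cramér 1946, §28.6)
$$\mathbb E\max_{i\le n}\xi_i=\sqrt{2\log n}-\frac{\log\log n}{2\sqrt{2\log n}}+O\big((\log n)^{-1/2}\big),\qquad n\ge2.$$

Now let $m=\min\{C,\lceil T/u^2\rceil\}$ and $x=Cu^2/T$. By Theorem 5, the restricted algorithm has regret at most
$$K\big(\sqrt T+(m+B)u\big)+T\big(w(C)-w(m)\big).$$

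If $m<C$, then $x>1$, $C/m\le x$ and $mu\le u+T/u$. By (14), the regret is at most $K(\sqrt T+Bu+\Psi)$.

If $m=C$, the last term vanishes, and either $C=1$ or $x\le2$. In both cases $Cu\le u+K\Psi$, which gives the same bound. ∎
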